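# The Price of Localizing Data Shapley: Exact Error Exponents for Nearest Neighbor Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley values for K-nearest neighbor (KNN) models become cheaper to compute when each test point sees only the training points within a radius τ. We determine what this restriction costs. For data on a d-dimensional manifold, with about N training points per τ-ball, we find the exact exponential rate of both tails of the Shapley value. The rate is explicit and does not depend on the feature density or the kernel. It follows that ranking points by value misses a fraction $(N/K)^{-(\kappa+o(1))K}$ of the mislabeled ones, where κ has a closed form in the dimension, the test noise and the ratio of test to training points. This gives a sharp threshold on the radius needed to find every mislabeled point. It also gives a critical test ratio, below which even the unrestricted Shapley value fails. Letting K grow logarithmically removes both obstacles and needs only a near-linear number of train–test pairs.

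## 1 Introduction

Training examples differ in quality, and data valuation tries to measure the difference. The data Shapley value [1] scores an example by its average marginal contribution to a model's performance. A standard use of these scores is to find mislabeled examples among the lowest-valued points [2].

For KNN models, Jia et al. [3] showed that the values can be computed exactly with one sort per test point. Zhang et al. [4] observed that small test sets give dispersed and extreme values, while large ones make the computation quadratic. Their *localized* data Shapley method lets a test point use only those of its K nearest neighbors that lie within a radius τ. They report that a small radius suffices, with a loss of at most 1% in the F1 score of mislabel detection.

How small can the radius be, and how does the answer depend on the size of the test set? The known truncation bound does not say. If a ball holds N of the n training points, it gives an additive error of order K/N [3]. This exceeds the typical value unless N is within a logarithmic factor of n.

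In this paper, we answer the question with matching upper and lower bounds. Let λ be the ratio of test to training points, and let η be the rate of noise in the binary test labels. We prove that, as long as errors remain,

$$1-\mathrm{F1}=(N/K)^{-(\kappa+o(1))K},$$

where

$$\kappa=\frac{\lambda(1-2\eta)}2\,\ln\frac{b+\sqrt{b^2-4\eta(1-\eta)}}{2\eta},\qquad b=1+\frac{2^d}{\lambda}. \tag{1}$$

The errors disappear when $K\ln(N/K)$ passes $(\ln n)/\kappa$.

For fixed K this is only a power law in N, whereas a majority vote of the test labels in a small ball errs with probability $e^{-\Omega(N)}$. The cause is geometric. A training point in the middle of a hole in the training set is the nearest neighbor of unusually many test points, and these can outweigh the rest of the ball. Our main theorem gives the exact rate of this effect, for any number of classes and any continuous, positive label distributions. To our knowledge, no such rate was known even without a threshold.

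Section 2 fixes the model. Sections 3 and 4 give two building blocks. Section 5 states the tail theorems, Section 6 applies them to mislabel detection, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Threshold-based KNN Shapley Value

Fix an integer $K\ge1$ and a radius $\tau\in(0,\infty]$. Let $w:[0,\infty)\to[0,1]$ be a fixed continuous kernel with $w(0)=1$, such as the constant kernel or a Gaussian. For a test point $t=(u,c)$ with label $c$, the utility [4] of a subset $S$ of the training set $D$ is

$$\bar v(S)=\sum_{(x,y)} w(\|x-u\|)\,\mathbb 1(y=c).$$

The sum runs over those of the K points of $S$ nearest to $u$ that lie within distance τ of $u$. Ties are broken lexicographically by features. The choice $\tau=\infty$ gives the usual KNN utility, up to a factor K.

Let $s(z\mid t)$ be the Shapley value of $z\in D$ in this game, that is, its expected marginal contribution when $D$ arrives in uniformly random order. The value $s(z)$ is the average of $s(z\mid t)$ over the test set $D_{\rm test}$.

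### 2.2 Data Model

Features lie on a compact $d$-dimensional $C^1$ submanifold $\mathcal M$ of a Euclidean space, which may be disconnected or have a boundary. Distances are Euclidean, and $B(u,R)$ is the closed ball intersected with $\mathcal M$. Let $f$ be a continuous positive probability density on $\mathcal M$, and put $\nu=nf\cdot\mathrm{vol}$.

There are finitely many labels, and at least two. At a location $u$, training and test labels have distributions $p(u)$ and $q(u)$, both continuous with positive entries. The sets $D$ and $D_{\rm test}$ are independent Poisson processes with intensities $p_c(u)\,\nu(du)$ and $\lambda q_c(u)\,\nu(du)$. Equivalently, they are i.i.d. samples whose sizes are Poisson with means $n$ and $\lambda n$.

We study the training points in a compact region $\mathcal A\subseteq\mathcal M$ of positive volume that avoids the boundary. If there is no boundary, $\mathcal A=\mathcal M$ is allowed.

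Only $K$ and τ may depend on $n$. Define

$$N=n\min(\tau,1)^d,\qquad \ell=\ln(N/K),\qquad \Lambda=K\ell .$$

In expectation, a τ-ball holds $\Theta(N)$ training points, and $\Theta(nN)$ train–test pairs lie within distance τ. **We assume throughout that $N/K\to\infty$**, however slowly. It is convenient to use the normalized value

$$\hat s(z)=\frac1{\lambda\Lambda}\sum_{t\in D_{\rm test}}s(z\mid t),$$

which ranks points exactly as $s(z)$ does. "With high probability" means with probability tending to one.

## 3 The Contribution of One Test Point

The recursion of [3, 4] has the following closed form. Write $\pi_j=\min(1,K/j)$.

**Lemma 1.** *Let $z_1,\dots,z_M$ be the training points within distance τ of $t=(u,c)$, in order of distance, with labels $y_j$ and kernel weights $w_j$. Then*

$$s(z_r\mid t)=\pi_rw_r\mathbb 1(y_r=c)-\sum_{j=r+1}^M(\pi_{j-1}-\pi_j)\,w_j\mathbb 1(y_j=c).$$

*In particular $|s(z_r\mid t)|\le\pi_r$. All other training points receive zero.*

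All proofs are in Appendix A. The lemma explains the normalization, since the weights $K/r$ sum to about Λ over the ranks $K<r\le N$. It also shows that one test point can contribute a constant when $r\le K$. A modest excess of such test points can therefore change the value substantially.

## 4 The Reach of a Training Point

We next control the region in which a given training point has small rank. Fix $x\in\mathcal A$ and insert a point $z=(x,y)$ into $D$. Let $r(u)$ be the rank of $z$ among all training points by distance from $u$. All estimates about $z$ are uniform in $x\in\mathcal A$.

We use *local units*, in which distances, including τ, are multiplied by $(nf(x)V_d)^{1/d}$. Here $V_d$ is the volume of the unit ball in $\mathbb R^d$. Define three radii by

$$R_0^d=K\ell^{3/2},\qquad R_1^d=N\ell^{-1/2},\qquad R_2^d=N\ell^{-1/4}.$$

Then $R_0\ll R_1\ll R_2\ll\tau$, and $R_2$ tends to zero in the original units.

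**Lemma 2.** *For all fixed $0<\gamma<2^d$ and $C>0$,*

$$\mathbb E\exp\int_{B(x,R_0)}\min\Big(\gamma,\frac{CK}{r(u)}\Big)\,\nu(du)\le e^{o(\Lambda)}.$$

The constant $2^d$ is the known tail exponent for the volume of a Poisson–Voronoi cell [5], which is the region $r(u)=1$. It appears because $z$ can be the nearest neighbor throughout a ball around $x$ only if the ball of twice the radius is empty. Lemma 2 handles all ranks at once with no loss in this constant, even when $K$ grows.

## 5 Tails of Localized Data Shapley Values

### 5.1 The Exact Rate

Write $p=p(x)$ and $q=q(x)$, and define

$$\mu=q_y-\sum_cp_cq_c,\qquad \psi(\theta)=\max_{c\ne y}\big[q_y(e^\theta-1)+q_c(e^{-\theta}-1)\big].$$

The function ψ is convex, vanishes at zero and tends to infinity in both directions. Hence the equation

$$\lambda\,\psi(\theta)=2^d \tag{2}$$

has exactly one positive root $\theta_+$ and one negative root $-\theta_-$. By compactness, $\theta_\pm$ are bounded and bounded away from zero on $\mathcal A$.

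**Theorem 3.** *For each fixed $a>0$ and each choice of sign, uniformly in $x\in\mathcal A$,*

$$\Pr\big[\pm(\hat s(z)-\mu)\ge a\big]=\exp\big(-(\lambda\theta_\pm a+o(1))\,\Lambda\big).$$

The rate is linear in $a$, so no fixed deviation is in a Gaussian regime. The training labels affect the center μ but not the slopes. The density and the kernel affect neither.

### 5.2 The Histogram of Values

The same rates govern the values observed in a single dataset.

**Theorem 4.** *Suppose $p$ and $q$ are constant on $\mathcal A$. Fix a label $y$, a sign and $a>0$, and put $I=\lambda\theta_\pm a$. Let $Z$ count the training points in $\mathcal A$ with label $y$ and $\pm(\hat s(z)-\mu)\ge a$. For every $\varepsilon>0$, with high probability,*

$$\lfloor ne^{-(I+\varepsilon)\Lambda}\rfloor\le Z\le ne^{-(I-\varepsilon)\Lambda}.$$

*The same holds if $Z$ is defined with a strict inequality.*

This quantifies the dispersion seen in Figure 1 of [4]. For fixed $K$ and $\tau=\infty$ we have $\Lambda\sim K\ln n$. The largest and smallest normalized values among these points therefore converge in probability to

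$$\mu+\frac1{K\lambda\theta_+}\qquad\text{and}\qquad\mu-\frac1{K\lambda\theta_-}.$$

By Eq. (2), both distances from μ are asymptotic to $1/(K\lambda\ln(1/\lambda))$ as $\lambda\to0$.

### 5.3 The Source of Extreme Values

Let $W_k(z)=\nu\{u:r(u)\le kK\}$. Each location has at most $kK$ training points of rank at most $kK$. So, with high probability, the average of $W_k$ over the training set is at most $(1+o(1))kK$, which is $o(\Lambda)$.

**Proposition 5.** *For all $a,A>0$ there are $k,\delta>0$ such that, for large $n$,*

$$\Pr\big[\,|\hat s(z)-\mu|\ge a\ \text{ and }\ W_k(z)\le\delta\Lambda\,\big]\le e^{-A\Lambda}.$$

Take $A$ larger than the rates in Theorem 3. Then, given that $z$ has an atypical value, $W_k(z)$ is of order at least Λ with high probability. Unlucky labels alone account for a vanishing share of the extreme values.

## 6 Mislabel Detection

### 6.1 A Sharp Threshold

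Call each connected component of $\mathcal M$ a cluster, and give it a true label in $\{0,1\}$. Clusters far apart give perturbation-resilient instances in the sense of [4], but we need no quantitative separation. Each training label is flipped with probability $\eta'\in(0,1)$. Each test label differs from the true label with probability $\eta\in(0,1/2)$, through annotation error or inherent ambiguity.

The detector ranks the training points in $\mathcal A$ by value. It flags as many of the lowest-valued points as there are mislabeled points in $\mathcal A$. Let Err be the number of mislabeled points it misses, so that $1-\mathrm{F1}=\Theta(\mathrm{Err}/n)$ with high probability.

**Theorem 6.** *Let κ be given by Eq. (1). For every $\varepsilon>0$, with high probability,*

$$\big\lfloor n\,(N/K)^{-(\kappa+\varepsilon)K}\big\rfloor\le\mathrm{Err}\le n\,(N/K)^{-(\kappa-\varepsilon)K}.$$

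*The lower bound also holds for the number of misses plus false alarms of every rule that flags an initial segment of the ranking.*

Say that detection is *exact* if $\mathrm{Err}=0$.

**Corollary 7.** *Each of the following statements about detection holds with high probability.*

1. *Fix $K$ and $\varepsilon>0$. Detection is exact if $N\ge n^{1/(\kappa K)+\varepsilon}$. If $N\le n^{1/(\kappa K)-\varepsilon}$, no cutoff separates clean from mislabeled points.*
2. *Fix $K$. There is a unique test ratio $\lambda_c$ at which $\kappa K=1$. If $\lambda>\lambda_c$, some radius gives exact detection with $n^{2-\Omega(1)}$ train–test pairs. If $\lambda<\lambda_c$, then $\mathrm{Err}\ge n^{1-\kappa K-o(1)}$ for each choice of τ, including $\tau=\infty$.*
3. *If $K=\lceil\ln n\rceil$ and $N=\ln n\cdot\ln\ln n$, detection is exact for every $\lambda>0$, with $O(n\ln n\ln\ln n)$ train–test pairs.*

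*Pair counts are in expectation.*

The algorithm of [4] visits every train–test pair within distance τ. With fixed $K$ and $\lambda>\lambda_c$, exact detection therefore forces it to visit at least $n^{1+1/(\kappa K)-o(1)}$ pairs, however well the data cluster.

### 6.2 Effects of Parameters

The exponent κ does not depend on the training noise $\eta'$. It increases with λ and grows asymptotically linearly in $d$. The radius enters Λ only through $\ln N$, while $K$ enters almost linearly. Raising $K$ is thus a much cheaper way to remove errors than raising τ. Table 1 gives some values.

*Table 1: The exponent $\kappa K$ and the critical ratio for $K=5$ and $\eta=0.05$, evaluated from Eq. (1). These are limits, not measurements.*

| | λ = 0.01 | λ = 0.2 | λ = 1 | $\lambda_c$ |
|---|---|---|---|---|
| d = 2 | 0.20 | 2.72 | 10.4 | 0.062 |
| d = 10 | 0.33 | 5.19 | 22.3 | 0.033 |

## 7 Conclusion

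We found the exact tail rates of threshold-based KNN Shapley values and derived a sharp threshold for finding all mislabeled points. For fixed $K$, exact detection needs polynomially large neighborhoods and a test ratio of at least $\lambda_c$. For logarithmic $K$, nearly logarithmic neighborhoods suffice at every positive test ratio.

The results have limitations. They are asymptotic in fixed dimension, and the error terms may decay slowly, especially for large $d$. We assume Poisson sample sizes and positive label probabilities, and we do not score points near the boundary, where part of a hole can lie outside the support. We report no experiments. Boundary exponents and growing dimension remain open.

## A Missing Proofs

We use three standard facts about a Poisson process $P$ with finite intensity σ [6].

- Its restrictions to disjoint sets are independent, and its image under a measurable map is Poisson.
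- For bounded $g$, we have $\mathbb E\exp\sum_{t\in P}g(t)=\exp\int(e^g-1)\,d\sigma$.
- (Mecke formula.) For $g\ge0$, we have $\mathbb E\sum_{z\in P}g(z,P-z)=\int\mathbb E\,g(z,P)\,\sigma(dz)$. The analogous identity holds for ordered pairs of distinct points.

We also use two geometric facts, stated in local units.

**(G1)** For $u\in B(x,3R_2)$ and $0<R\le3R_2$, we have $\nu(B(u,R))=(1+o(1))R^d$. For all $u\in\mathcal M$ and $R\le R_2$, we have $\nu(B(u,R))=\Omega(R^d)$. Also, $\nu(B(x,2\tau))=O(N)$.

**(G2)** For each fixed $\alpha>0$, the set $B(x,2R_0)\setminus\{x\}$ splits into a constant number $J$ of *sectors* $C_i$, such that two points in one sector subtend an angle at most α at $x$. The functions $\nu_i(R)=\nu(C_i\cap B(x,R))$ are continuous. They equal $(1+o(1))\sigma_iR^d$ for $0<R\le2R_0$, with constants $\sigma_i>0$.

To see these, recall that $R_2\to0$ in the original units. At that scale, $\mathcal M$ near $x$ is the graph over its tangent space of a function with gradient $o(1)$. Projection to the tangent space changes distances and volumes by a factor $1+o(1)$, and angles at $x$ by $o(1)$. The functions $f,p,q,w$ are constant at that scale up to a factor $1+o(1)$. The sectors are the lifts of cones of angular diameter at most $\alpha/2$, chosen measurably in $x$. The two global bounds in (G1) follow from compactness.

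### A.1 Proof of Lemma 1

Let $g_j(S)$ indicate that $S$ contains $z_j$ and fewer than $K$ of $z_1,\dots,z_{j-1}$. Then $\bar v=\sum_jw_j\mathbb 1(y_j=c)\,g_j$.

In the game $g_j$, every player other than $z_1,\dots,z_j$ is null. Player $z_j$ contributes one exactly when it is among the first $K$ of these $j$ players to arrive, so it receives $\pi_j$. By efficiency and symmetry, each of $z_1,\dots,z_{j-1}$ receives

$$\frac{\mathbb 1(j\le K)-\pi_j}{j-1}=-(\pi_{j-1}-\pi_j).$$

Linearity gives the formula. It is a difference of two numbers in $[0,\pi_r]$, which gives the bound. ∎

### A.2 Proof of Lemma 2

Put $h_j=\min(\gamma,CK/j)$. Fix $\beta\in(\gamma,2^d)$, and take sectors with α so small that $(2\cos\alpha)^d>\beta$. By (G2), for large $n$,

$$\beta\nu_i(R)<\nu_i(2R\cos\alpha)\qquad\text{for }0<R\le R_0 .$$

Map each point $x'$ of $D$ in $C_i$ to $\nu_i(\|x'-x\|)$. The images form a unit-rate Poisson process on $[0,\nu_i(2R_0)]$. Extend it independently to the half-line. Let $P_i$ be its counting function and $E_{i1},E_{i2},\dots$ its successive gaps. All the $E_{ij}$ are independent standard exponential variables.

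Let $u\in C_i$ with $R=\|u-x\|\le R_0$. A point $x'$ counted by $P_i(\beta\nu_i(R))$ has $R'=\|x'-x\|<2R\cos\alpha$. Therefore

$$\|u-x'\|^2\le R^2+R'^2-2RR'\cos\alpha<R^2. \tag{3}$$

This shows that $r(u)\ge1+P_i(\beta\nu_i(R))$. Let $L=\lceil R_0^d\rceil$. Since $h_j$ is nonincreasing,

$$\int_{C_i\cap B(x,R_0)}h_{r(u)}\,\nu(du)\le\int_0^{\nu_i(R_0)}h_{1+P_i(\beta v)}\,dv\le\frac1\beta\sum_{j\le L}h_jE_{ij}+h_L\nu_i(R_0).$$

The last term is $O(K)$. Sum over the sectors and use $h_j/\beta\le\gamma/\beta<1$. The expectation in the lemma is then at most

$$e^{O(K)}\prod_{j\le L}(1-h_j/\beta)^{-J}=\exp O\Big(K+\sum_{j\le L}h_j\Big)=e^{O(K\ln\ell)}=e^{o(\Lambda)}.\qquad∎$$

### A.3 Proof of Theorem 3

Write $\lambda\Lambda\,\hat s(z)=T_{\rm near}+T_{\rm far}$, where $T_{\rm near}$ collects the test points in $B(x,R_0)$. We show that $T_{\rm far}$ is essentially deterministic, and then find the tails of $T_{\rm near}$. Call a probability *negligible* if, for every fixed $A$, it is eventually below $e^{-A\Lambda}$.

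**Lemma 8.** *There is a sequence $\varepsilon_n\to0$ such that the following hold, except with negligible probability.*

- **(R1)** *For each label $c$, each $R\in[R_0,R_2]$ and each $u\in B(x,R)$, both the open and the closed ball of radius $R$ around $u$ contain $(1\pm\varepsilon_n)p_cR^d$ training points of label $c$.*
- **(R2)** *Each $u\in B(x,\tau)$ has $\Omega(R_1^d)$ training points at distance less than $R_1$.*
- **(R3)** *For each $c$ and each $R\in[R_0,R_1]$, the ball $B(x,R)$ contains $(1\pm\varepsilon_n)\lambda q_cR^d$ test points of label $c$. The ball $B(x,\tau)$ contains $O(N)$ test points.*

*Proof.* First fix the accuracy ε, and take δ small in terms of ε. There are $O(\ell)$ radii $R'=(1+\delta)^kR_0$ in $[R_0,R_2]$. For each, take a $\delta R'$-net of $B(x,2R')$ of bounded size. Every ball in (R1) lies between the balls of radii $(1\pm2\delta)R'$ around one of these net points. By (G1) and the Chernoff bound, all these net balls have the required counts except with probability $O(\ell)e^{-\Omega(K\ell^{3/2})}$, which is negligible. The first part of (R3) is proved in the same way.

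For each integer $k$, the failure probability at accuracy $1/k$ is thus eventually below $e^{-k\Lambda}$. Letting $k$ grow slowly with $n$ gives $\varepsilon_n$.

For (R2), (G1) gives an $(R_1/3)$-net of $B(x,\tau)$ with $O(N/R_1^d)=O(\sqrt\ell)$ points. The ball of radius $R_1/3$ around each net point holds $\Omega(R_1^d)$ training points, except with probability $e^{-\Omega(R_1^d)}$. The second part of (R3) fails with probability $e^{-\Omega(N)}$. Both failures are negligible, since $N\ge R_1^d=Ke^\ell/\sqrt\ell$. ∎

We call $z$ *regular* when (R1)–(R3) hold.

Suppose (R1) holds, and let $t=(u,c)$ with $\|u-x\|\le R_1$. Write $r=r(u)$, and let $M'$ be the number of training points in $B(u,R_2)$. Then $r\le(1+o(1))R_1^d$ and $M'=(1+o(1))R_2^d$, so $\pi_{M'}=o(\pi_r)$. In Lemma 1, the terms with $j>M'$ total at most $\pi_{M'}$, and $w_j=1-o(1)$ for $j\le M'$. Hence, uniformly in $t$,

$$s(z\mid t)=\sum_{j=r+1}^{M'}(\pi_{j-1}-\pi_j)\big(\mathbb 1(y=c)-\mathbb 1(y_j=c)\big)+o(\pi_r). \tag{4}$$

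**Lemma 9.** *If $z$ is regular, then $T_{\rm far}=(\mu+o(1))\lambda\Lambda$.*

*Proof.* A test point with $R_1<\|u-x\|\le\tau$ has $r(u)=\Omega(R_1^d)$ by (R2). By (R3) and Lemma 1, these test points contribute $O(NK/R_1^d)=O(K\sqrt\ell)=o(\Lambda)$ in total.

Now let $R_0<\|u-x\|\le R_1$. By (R1), $r=(1+o(1))\|u-x\|^d$, which exceeds $K$. For $r\le j\le M'$, the set $\{z_1,\dots,z_j\}$ lies between an open and a closed ball to which (R1) applies. So

$$\Delta_j:=|\{i\le j:y_i=c\}|-p_cj=o(j).$$

For $j>r$ put $b_j=\pi_{j-1}-\pi_j=K/(j(j-1))$. Summation by parts gives

$$\sum_{j=r+1}^{M'}b_j\big(\mathbb 1(y_j=c)-p_c\big)=b_{M'}\Delta_{M'}-b_{r+1}\Delta_r+\sum_{j=r+1}^{M'-1}(b_j-b_{j+1})\Delta_j .$$

This is $o(K/r)$, because $b_j-b_{j+1}=O(K/j^3)$. By Eq. (4),

$$s(z\mid t)=K\|u-x\|^{-d}\big(\mathbb 1(y=c)-p_c+o(1)\big).$$

Let $F_c(v)$ count the test points of label $c$ with $\|u-x\|^d\le v$. By (R3), the sum of $\|u-x\|^{-d}$ over those in the present range is

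$$\int_{(R_0^d,R_1^d]}\frac{dF_c(v)}v=O(1)+\int_{R_0^d}^{R_1^d}\frac{F_c(v)}{v^2}\,dv=(1+o(1))\lambda q_c\ell .$$

Here we used $\ln(R_1^d/R_0^d)=\ell-2\ln\ell$. Summing over $c$ proves the lemma. ∎

**Upper bound.** Let $\xi(u)$ be the vector with entries $\xi_c(u)=s(z\mid(u,c))$, which is determined by $D$. For every real θ,

$$\mathbb E\big[e^{\theta T_{\rm near}}\mid D\big]=\exp\int_{B(x,R_0)}\lambda\sum_cq_c(u)\big(e^{\theta\xi_c(u)}-1\big)\,\nu(du). \tag{5}$$

By Lemma 1, the integrand is at most $C\pi_{r(u)}$, where $C\ge1$ depends only on λ and a bound on $|\theta|$.

Fix $\varepsilon\in(0,1)$ and take $\theta=\pm(1-\varepsilon)\theta_\pm$. Convexity and Eq. (2) give $\lambda\psi(\theta)\le(1-\varepsilon)2^d$.

Let $\mathbf e_c$ denote the standard basis vectors. Under (R1), Eq. (4) places $\xi(u)$ within $o(1)$ of the convex hull of $0$ and the vectors $\mathbf e_y-\mathbf e_c$ with $c\ne y$. The function $\xi\mapsto\sum_cq_c(e^{\theta\xi_c}-1)$ is convex, so its maximum on this hull is $\max(0,\psi(\theta))$. For large $n$, the integrand in Eq. (5) is therefore also at most $\gamma=(1-\varepsilon/2)2^d$. Lemma 2 now gives

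$$\mathbb E\big[e^{\theta T_{\rm near}}\,\mathbb 1(\text{R1})\big]\le e^{o(\Lambda)}.$$

If $z$ is regular and $\pm(\hat s(z)-\mu)\ge a$, then $\pm T_{\rm near}\ge(a-o(1))\lambda\Lambda$ by Lemma 9. By Markov's inequality and Lemma 8, the probability in Theorem 3 is at most

$$\exp\big(-((1-\varepsilon)\lambda\theta_\pm a-o(1))\Lambda\big).$$

Since ε is arbitrary, the upper bound follows.

**Lower bound.** We construct a hole around $z$ that attains this rate.

**Lemma 10.** *Fix a sign, $a>0$ and $\delta\in(0,1)$. There are a radius ρ with $\rho^d=\Theta(\Lambda)$ and an event $H_x$, determined by $D$ and $D_{\rm test}$ inside $B(x,3\rho)$, with the following properties.*

1. *$\Pr[H_x]\ge\exp(-(\lambda\theta_\pm a+O(\delta)+o(1))\Lambda)$.*
2. *On $H_x$, no training point other than $z$ lies in $B(x,2\rho)$.*
3. *If $H_x$ holds and $z$ is regular, then $\hat s(z)=\mu\pm a+o(1)$.*

*Proof.* Let $\theta=\pm\theta_\pm$. Let $c^*$ attain the maximum in $\psi(\theta)$, and put

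$$\xi=\mathbf e_y-\mathbf e_{c^*},\qquad m=\lambda\sum_cq_c\,\xi_c\,e^{\theta\xi_c}.$$

Eq. (2) says that $\lambda\sum_cq_c(e^{\theta\xi_c}-1)=2^d$. Since $ve^v\ge e^v-1$ for all real $v$, we get $\theta m\ge2^d$. So $m$ has the sign of θ, and $|m|=\Theta(1)$. Define ρ by $|m|\rho^d=\lambda a\Lambda$, and note that $\rho=o(R_0)$.

Take sectors with $\alpha=\delta/4$. Let $H_x$ be the following event, where $D$ does not include $z$.

- **(H1)** $D$ has no point in $B(x,2\rho)$, and all its points in $B(x,(2+\delta)\rho)$ have label $c^*$.
- **(H2)** Every sector contains at least $K\ell^{3/4}$ points of $D$ within distance $(2+\delta/2)\rho$ of $x$.
- **(H3)** For each $c$, the ball $B(x,\rho)$ contains exactly $\lfloor\lambda q_ce^{\theta\xi_c}\rho^d\rfloor$ test points of label $c$. No test point has $\rho<\|u-x\|\le(1+\delta)\rho$.

Property 2 is part of (H1).

*Probability.* By (G1), the event (H1) has probability at least $\exp(-(2^d+O(\delta)+o(1))\rho^d)$. Given (H1), the points of label $c^*$ outside $B(x,2\rho)$ still form a Poisson process. Each count in (H2) then has mean $\Omega(\delta\rho^d)=\Omega(\delta K\ell)$, so (H2) has conditional probability $1-o(1)$.

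The event (H3) is independent of $D$. The number of test points of label $c$ in $B(x,\rho)$ is Poisson with mean $(1+o(1))\lambda q_c\rho^d$. By Stirling's formula, it takes the prescribed value with probability

$$\exp\Big(-\lambda q_c\rho^d\big(\theta\xi_ce^{\theta\xi_c}-e^{\theta\xi_c}+1+o(1)\big)\Big).$$

Multiplying over $c$, and including the empty shell, gives

$$\Pr[\text{H3}]\ge\exp\big(-(\theta m-2^d+O(\delta)+o(1))\rho^d\big).$$

The terms $2^d$ from (H1) and (H3) cancel. Since $\theta m\rho^d=\lambda\theta_\pm a\Lambda$, property 1 follows.

*Value.* Let $(u,c)$ be a test point with $0<R=\|u-x\|\le R_0$. Consider the points $x'$ that (H2) provides in the sector of $u$.

Suppose $R\le\rho$. Every point of $D$ is farther than $2\rho-R\ge R$ from $u$, so $r(u)=1$. The point at distance $R$ from $x$ on the segment from $x$ to $x'$ is within $\alpha R$ of $u$. Hence

$$\|u-x'\|\le\|x'-x\|-R+\alpha R\le(2+3\delta/4)\rho-R.$$

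Every point of $D$ with a label other than $c^*$ is farther than $(2+\delta)\rho-R$ from $u$. So at least $K\ell^{3/4}$ consecutive neighbors of $u$ immediately after $z$ have label $c^*$. Eq. (4) then gives $s(z\mid(u,c))=\xi_c+o(1)$. By (H3), these test points contribute

$$m\rho^d+o(\Lambda)=\pm\lambda a\Lambda+o(\Lambda).$$

Suppose instead that $R>(1+\delta)\rho$. Then $2R\cos\alpha>(2+\delta/2)\rho$, and Eq. (3) shows that each $x'$ is closer to $u$ than $x$ is. Thus $\pi_{r(u)}\le\ell^{-3/4}$. By (R3) there are $O(K\ell^{3/2})$ such test points, so they contribute $O(K\ell^{3/4})=o(\Lambda)$.

By (H3) no other test point lies in $B(x,R_0)$. Together with Lemma 9, this proves property 3. ∎

Apply Lemma 10 with $a'>a$ in place of $a$, and subtract the negligible probability that $z$ is not regular. Letting $a'\downarrow a$ and $\delta\downarrow0$ gives the lower bound. This proves Theorem 3. ∎

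### A.4 Proof of Theorem 4

By the Mecke formula and Theorem 3, $\mathbb EZ\le ne^{-(I-o(1))\Lambda}$. Markov's inequality gives the upper bound.

For the lower bound we may assume $ne^{-(I+\varepsilon)\Lambda}\ge1$, since otherwise the floor is zero. In Lemma 10, choose $a'>a$ and δ so that $\Pr[H_x]\ge e^{-(I+\varepsilon/2)\Lambda}$ for all $x\in\mathcal A$ and large $n$. Let $Y$ count the points $z=(x,y)\in D$ with $x\in\mathcal A$ for which $H_x$ holds for $D-z$ and $D_{\rm test}$. The Mecke formula gives

$$\mathbb EY=\Omega\big(ne^{-(I+\varepsilon/2)\Lambda}\big)\to\infty .$$

In the original units, the radii ρ for different $x$ lie in an interval $[\rho_-,\rho_+]$ with $\rho_+/\rho_-=O(1)$. By property 2, the points counted by $Y$ are more than $2\rho_-$ apart. Each therefore has $O(1)$ others within distance $6\rho_+$.

For two points farther apart than $6\rho_+$, the events $H_x$ depend on disjoint balls and are independent. By the Mecke formula for pairs, such pairs contribute at most $(\mathbb EY)^2$ to $\mathbb EY^2$. Hence $\operatorname{Var}Y=O(\mathbb EY)$, and Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with high probability.

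By Lemma 8, the expected number of training points in $\mathcal A$ that are not regular is $n$ times a negligible quantity, which is $o(\mathbb EY)$. So, with high probability, at least $\mathbb EY/4\ge ne^{-(I+\varepsilon)\Lambda}$ of the points counted by $Y$ are regular. Each of them has $\pm(\hat s(z)-\mu)=a'+o(1)>a$. ∎

### A.5 Proof of Proposition 5

Use Eq. (5) with $\theta=\pm2(A+1)/(\lambda a)$. Its integrand is at most

$$C\pi_{r(u)}\le\min\big(1,CK/r(u)\big)+C\cdot\mathbb 1\big(r(u)\le CK\big).$$

Put $k=C$ and $\delta=1/(2C)$. Lemma 2 with $\gamma=1$ gives

$$\mathbb E\big[e^{\theta T_{\rm near}}\,\mathbb 1(W_k(z)\le\delta\Lambda)\big]\le e^{(1/2+o(1))\Lambda}.$$

If $z$ is regular and $|\hat s(z)-\mu|\ge a$, then $|T_{\rm near}|\ge\lambda a\Lambda/2$ for large $n$. By Markov's inequality, the probability in the proposition is at most $2e^{-(A+1/2-o(1))\Lambda}$ plus a negligible term. ∎

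### A.6 Proofs of Theorem 6 and Corollary 7

In every cluster, $\sum_cp_cq_c=(1-\eta)(1-\eta')+\eta\eta'$. A clean point has $q_y=1-\eta$, and a mislabeled point has $q_y=\eta$. Their centers are

$$\mu_{\rm clean}=\eta'(1-2\eta),\qquad\mu_{\rm mis}=-(1-\eta')(1-2\eta).$$

The midpoint $\mu_0$ is at distance $(1-2\eta)/2$ from each.

By Eq. (2), $\theta_-$ for a clean point and $\theta_+$ for a mislabeled point both equal the positive root $\theta^*$ of

$$\lambda\varphi(\theta)=2^d,\qquad\text{where }\varphi(\theta)=\eta e^\theta+(1-\eta)e^{-\theta}-1 .$$

Solving this quadratic equation in $e^\theta$ shows that $\lambda\theta^*(1-2\eta)/2=\kappa$.

Let $Z_1$ count the clean points in $\mathcal A$ with $\hat s\le\mu_0$, and let $Z_2$ count the mislabeled points in $\mathcal A$ with $\hat s\ge\mu_0$. Define $Z_1'$ and $Z_2'$ with strict inequalities. Apply Theorem 4, with $\varepsilon/2$, to each of the finitely many intersections of $\mathcal A$ with a cluster that have positive volume. With high probability, all four counts lie between the two bounds of Theorem 6.

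The detector makes equally many misses and false alarms. If every flagged point has $\hat s\le\mu_0$, then $\mathrm{Err}\le Z_1$. Otherwise every unflagged point has $\hat s>\mu_0$, and $\mathrm{Err}\le Z_2$. This proves the upper bound.

An initial segment of the ranking either contains all points with $\hat s<\mu_0$ or contains no point with $\hat s>\mu_0$. It thus makes at least $Z_1'$ false alarms or at least $Z_2'$ misses. This proves the lower bound, and Theorem 6 follows.

For the corollary, part 1 holds because $\Lambda=K\ln N-O(1)$ for fixed $K$. Part 3 holds because $N/K\to\infty$ and $\Lambda/\ln n\to\infty$.

For part 2, write $\lambda\theta^*=2^d\theta^*/\varphi(\theta^*)$. As λ increases from $0$ to $\infty$, the root $\theta^*$ decreases continuously from $\infty$ to $\ln((1-\eta)/\eta)$, the positive zero of φ. By strict convexity, $\varphi(\theta)/\theta$ is strictly increasing for $\theta>0$, and it tends to infinity. So κ increases continuously and strictly from $0$ to $\infty$, which gives a unique $\lambda_c$. Above $\lambda_c$, apply part 1 with $1/(\kappa K)+\varepsilon<1$. Below it, apply Theorem 6 with $N\le n$. ∎

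## B Expanded Related Work

### B.1 KNN Shapley Values and Localization

The closest work is that of Zhang et al. [4], who introduced the utility studied here. They analyze its running time under perturbation resilience, and they study its detection accuracy and its dependence on the test ratio by experiment. Lemma 1 restates their recursion, which extends that of Jia et al. [3].

Wang et al. [7] earlier proposed a threshold utility that ignores ranks inside the ball. It defines a different game, and our lower bounds do not apply to it. Yang et al. [8] bound the additive gap between local and global Shapley values for general models under a stability assumption. Shen et al. [9] document how changes to the validation set shift KNN Shapley values. Our results concern tail exponents and exact-recovery thresholds, which additive approximation bounds of this kind do not provide.

### B.2 Large Cells in Poisson Processes

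Hug, Reitzner and Schneider [5] determined the tail and the shape of large Poisson–Voronoi cells. Foss and Zuyev [10] studied sums over the points of a second Poisson process that fall in one such cell, including their tails. Hirsch, Kang and Owada [11] proved large deviation principles for the volumes of nearest neighbor balls.

A Shapley value differs from these quantities in that it is signed, involves all ranks up to about $N$, and depends on the labels of the points ranked behind $z$. Our use of narrow cones goes back to Stone [12]. Pairing a Chernoff bound with an exponentially tilted configuration is Cramér's classical method [13].
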